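# Sharp PAC Bounds for Real-Time Scheduling via Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that shares one resource among non-preemptable tasks must keep each task near its target share, often without knowing how long jobs will run. For $n$ tasks, worst-case execution time $W$, and horizon $H=1/(1-\gamma)$, Glaubius, Tidwell, Gill, and Smart showed that $\tilde O(nW^3H^4/\varepsilon^2)$ observations suffice to estimate optimal values, and $\tilde O(nW^3H^6/\varepsilon^2)$ suffice to learn a near-optimal schedule. Known perturbation arguments reduce both bounds to $\tilde O(nW^2H^4/\varepsilon^2)$. We show that the same learner does better near the utilization target. On all states of cost $O(nW)$, including the initial state, $\tilde O(n\min\{n,H\}W^2H^3/\varepsilon^2)$ observations suffice for both purposes when $\varepsilon\le W$. For value estimation we prove a lower bound that matches up to one logarithmic factor. No assumption is made on the targets or on mixing.

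## 1 Introduction

Robots and other cyber-physical systems often share an actuator or sensor among several activities. A designer can balance these activities by assigning each a fraction of the resource's time. Meeting those targets is hard when jobs cannot be interrupted and their durations are random. It is harder still when the durations must be learned from the running system.

Glaubius et al. (2010) gave a probably approximately correct (PAC) guarantee for this problem, even though its state space is infinite and its costs are unbounded. Their bound for values grows with the fourth power of the horizon, and their bound for policies with the sixth. General results for Lipschitz models give the fourth power in both cases. These analyses allow a model error to push the system in the same costly direction at every decision. That can happen when a task has an enormous backlog. Near the target, however, the scheduler keeps compensating for past durations.

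In this paper we quantify that effect. We prove an error bound that holds at all states simultaneously, scales with the square root of the state's cost, and has cubic sample complexity in the horizon. It applies to both values and policies. We then give lower bounds, valid for adaptive exploration, which determine the complexity of value estimation both near the target and over the whole state space.

## 2 Background

### 2.1 System Model

We use the model of Glaubius et al. (2010). Tasks $T_1,\dots,T_n$, with $n\ge2$, compete for one resource, and each always has a job ready. A dispatched job runs to completion. Durations are independent, and those of $T_i$ follow an unknown distribution $P(\cdot|i)$ on $\{1,\dots,W\}$. Task $T_i$ has a known rational utilization target $u_i$, with $\sum_iu_i=1$.

### 2.2 MDP Formulation

The state $\mathbf x\in\mathbb N^n$ of the Markov decision process (MDP) lists the time used by each task. Running $T_i$ for $t$ quanta leads to $\mathbf x+t\Delta_i$, where $\Delta_i$ is the $i$th unit vector. With $\tau(\mathbf x)=\sum_ix_i$ and $z_i=x_i-\tau(\mathbf x)u_i$, the cost is
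$$C(\mathbf x)=\sum_i|z_i|=2\sum_iz_i^+ .\tag{1}$$
These definitions make sense on $\mathbb R^n$, and we use them there. We write $|\cdot|$ for the $L_1$ norm, in which $C$ is 2-Lipschitz. The notation $\lesssim$ hides an absolute constant.

For a discount factor $\gamma\in(0,1)$, put $\alpha=1-\gamma$ and $H=1/\alpha$. Along a trajectory with states $\mathbf x_k$ and actions $i_k$, define
$$\mathcal E[\phi]=\mathbf E\sum_{k\ge0}\gamma^k\phi(\mathbf x_k,i_k),\qquad P_i\phi(\mathbf x)=\sum_tP(t|i)\phi(\mathbf x+t\Delta_i).$$
A policy has value $V^\pi(\mathbf x_0)=-\mathbf E\sum_{k\geq 0}\gamma^kC(\mathbf x_{k+1})$. The optimal state and state-action values are $V$ and $Q$. It is convenient to work with the normalized cost $g=\alpha(C-\gamma V)=\min_\pi\alpha\mathcal E[C]$, which satisfies
$$g=\alpha C+\gamma\min_iP_ig,\qquad Q(\cdot,i)=-HP_ig,\tag{2}$$
$$|g(\mathbf x)-g(\mathbf y)|\le2|\mathbf x-\mathbf y|,\qquad 0\le g\le C+2nW.\tag{3}$$
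The Lipschitz bound holds because the Bellman map in Equation 2 is a contraction on functions at bounded distance from $C$, and it preserves 2-Lipschitz functions. For the upper bound, always run a task with $z_i\le0$. Then no $z_i^+$ ever exceeds the larger of $W$ and its initial value.

Let $\mathcal X_R=\{\mathbf x\in\mathbb N^n:C(\mathbf x)\le R\}$. Started at $\mathbf 0$, the rule just described stays in $\mathcal X_{2nW}$. Thus $nW$ is the natural cost scale for a system in normal operation.

Suppose $\pi$ is run in a second model $P'$, where it has value $V^\pi_{P'}$. For $\phi$ of at most linear growth, telescoping gives
$$\mathcal E[\gamma P'_{i_k}\phi-\phi]=-\phi(\mathbf x_0).\tag{4}$$
Taking $\phi=g$ yields
$$V(\mathbf x_0)-V^\pi_{P'}(\mathbf x_0)=H\,\mathcal E\big[P'_{i_k}g-\min_iP_ig\big].\tag{5}$$

### 2.3 Related Work

Glaubius et al. (2010) adapted the simulation lemma of Kearns and Singh (2002) to this domain. They showed that $32nW^3H^4\varepsilon^{-2}\log(2Wn/\delta)$ observations estimate $Q$ uniformly. Lipschitz value functions also admit perturbation bounds in the Wasserstein metric (Müller, 1997), which Zhou et al. (2024) apply to learned noise distributions. That argument gives Equation 8 below, the best guarantee we know how to obtain directly from earlier work.

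For finite MDPs with bounded rewards, total variance arguments give cubic dependence on the horizon (Lattimore and Hutter, 2012; Azar et al., 2013). Agarwal et al. (2020) and Zurek and Chen (2026) sharpened these results by decoupling the value function from the samples at one state. We use the total variance idea and, like Zurek and Chen, a pair of Bernstein-type inequalities that exchange the true and estimated models. Their decoupling is unavailable here, since every state uses the same samples.

Shared samples also arise in MDPs with exogenous inputs, where the regret bounds of Liang et al. (2026) depend polynomially on the number of input values. Sharper bounds are known in inventory control (Xie et al., 2024; Qin et al., 2026), where they exploit the simple form of the policies.

Our proof uses the observation that translates of a value function, and averages of them, still satisfy a Bellman inequality. This device comes from the analysis of numerical schemes in stochastic control (Krylov, 1999). We use it to bound variances.

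## 3 Online Learning Results

We analyze the learner of Glaubius et al. (2010). Under *balanced wandering* it observes $N=m/n$ jobs of each task, forms the empirical distributions $P_m(\cdot|i)$, and solves the resulting MDP. Denote the solution by $V_m$, $Q_m$, and $\pi_m$.

Suppose that running the optimal policy of either model in the other changes its value at $\mathbf x$ by at most $B(\mathbf x)$. Then $V_m\ge V-B$ and $V\ge V^{\pi_m}\ge V_m-B$, so
$$|V-V_m|\le B,\qquad V-V^{\pi_m}\le2B.\tag{6}$$
State-action values are then controlled through
$$Q(\cdot,i)-Q_m(\cdot,i)=\gamma P_{m,i}(V-V_m)+H(P_{m,i}-P_i)g.\tag{7}$$

The standard Lipschitz argument runs as follows. Let $\beta$ be the largest difference between a true and an empirical cumulative distribution function. Then $\mathbf P\{\beta>s\}\le2ne^{-2Ns^2}$ (Massart, 1990). By summation by parts, the mean of an $\ell$-Lipschitz function is estimated within $\ell W\beta$. Equation 5 therefore permits $B=2WH^2\beta$, and
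$$m\ge\frac{8nW^2H^4}{\varepsilon^2}\log\frac{2n}{\delta}\tag{8}$$
makes both $Q_m$ and $\pi_m$ accurate to $\varepsilon$ everywhere, with probability at least $1-\delta$. We claim no novelty for this baseline. Section 3.1 improves on it, and Section 3.2 gives lower bounds.

### 3.1 Analytical PAC Bound

The analysis has three steps. We relate value error to a multiscale measure of model accuracy, show that the empirical model is accurate in that sense, and combine the two.

Let $Z$ have density $\varphi(s)=\frac3{8\pi}\big(\frac{\sin(s/4)}{s/4}\big)^4$, so that $\mathbf EZ^2=12$. Put $J=\lceil\log_2H\rceil$ and $\sigma_j=2^{-j}W$. For a Lipschitz function $f:\mathbb R\to\mathbb R$, define the smoothed functions $f_j(t)=\mathbf Ef(t+\sigma_jZ)$. Our simulation lemma is proven in Appendix A.

**Lemma 1.** *Let $P$ and $P'$ be two duration models, and let $\mathrm{sd}_i$ denote standard deviation under $P'(\cdot|i)$. Suppose that for every task $T_i$ and every 2-Lipschitz $f$,*
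$$\Big|\sum_t[P'(t|i)-P(t|i)]f(t)\Big|\le\sqrt\lambda\Big(\mathrm{sd}_i(f)+\sum_{j=0}^J2^{j/2}\,\mathrm{sd}_i(f-f_j)+\frac W{\sqrt H}\Big)+J\lambda W.\tag{9}$$
*If $\pi$ is a greedy optimal policy for $P$, then at every state*
$$|V^\pi_{P'}(\mathbf x)-V(\mathbf x)|\lesssim\sqrt{\lambda WH^3\,(C(\mathbf x)+nW)}+\lambda nWH^2J^2.\tag{10}$$

The next lemma, proven in Appendix B, supplies the hypothesis. It covers all Lipschitz functions at once, including those that depend on the data.

**Lemma 2.** *There is an absolute constant $c$ such that the following holds for $\lambda=c\log(2nH/\delta)/N$. With probability at least $1-\delta$, we have $\beta\le\sqrt\lambda$, and Equation 9 holds for both ordered pairs $(P,P_m)$ and $(P_m,P)$.*

These lemmas give our main result.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $R\ge0$, $\varepsilon>0$, and $\delta\in(0,1)$, balanced wandering with*
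$$m\ge c\left(\frac{nW(R+nW)H^3}{\varepsilon^2}+\frac{n^2WH^2\log^2(2H)}{\varepsilon}\right)\log\frac{2nH}\delta\tag{11}$$
*gives $|Q_m(\mathbf x,i)-Q(\mathbf x,i)|\le\varepsilon$ for all $\mathbf x\in\mathcal X_R$ and all $i$, with probability at least $1-\delta$. One event serves all pairs $(R,\varepsilon)$ that satisfy Equation 11.*

*Proof.* On the event of Lemma 2, Lemma 1 applies in both directions. So Equation 6 holds with $B$ a constant multiple of the right side of Equation 10. One job raises the cost by at most $2W$, so the first term of Equation 7 is $O(B(\mathbf x))$. The second is at most $2WH\beta\lesssim B(\mathbf x)$ in absolute value. Substituting $N=m/n$ and taking $c$ large makes the total at most $\varepsilon$ on $\mathcal X_R$. □

**Corollary 1.** *Under the same condition and on the same event, $V(\mathbf x)-V^{\pi_m}(\mathbf x)\le\varepsilon$ for every $\mathbf x\in\mathcal X_R$.*

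This is the second inequality of Equation 6. Only the starting state is restricted, and trajectories may leave $\mathcal X_R$.

The first term of Equation 11 dominates when $\varepsilon\le WH/\log^2(2H)$. For $R=O(nW)$ the requirement is then $\tilde O(n^2W^2H^3/\varepsilon^2)$. Up to logarithms, this improves Equation 8 by a factor of $H/n$. It improves the value and policy bounds of Glaubius et al. (2010) by factors of $WH/n$ and $WH^3/n$.

### 3.2 Lower Bounds

We now allow any learner that knows $n$, $W$, $\gamma$, and $\mathbf u$, and that chooses adaptively which task to observe. Let $m^*(R)$ be the least budget with which such a learner, on every instance, estimates $Q$ within $\varepsilon$ throughout $\mathcal X_R$ with probability at least $1-\delta$. Below, $c_0,c_1,c_2$ are positive absolute constants and $\delta\le10^{-3}$. Both theorems are proven in Appendix C.

**Theorem 2.** *If $W\ge2$, $\varepsilon\le c_1WH$, and $R\ge c_0(W+H)$, then*
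$$m^*(R)\gtrsim\frac{nW\min\{R,WH\}H^3}{\varepsilon^2}\log\frac n\delta .$$
*For $n\ge3$, the same bound holds for learning a policy that is $\varepsilon$-optimal throughout $\mathcal X_R$.*

Hence Equation 8 is optimal up to a constant if accuracy is required at every state. Any bound that improves on it must depend on the state. For $c_0(nW+H)\le R\le WH$, Theorem 2 also matches the leading term of Theorem 1, apart from the $H$ inside the logarithm.

The next result treats horizons that are long compared with the cost scale.

**Theorem 3.** *If $W\ge4$, $\varepsilon\le c_1W$, and $H\ge c_0n$, then*
$$m^*(nW)\gtrsim n^2W^2H^3/\varepsilon^2.$$
*Estimating $V(\mathbf 0)$ alone requires $\Omega(W^2H^3\varepsilon^{-2}\log(1/\delta))$ observations.*

Together the bounds determine the complexity of value estimation in normal operation.

**Corollary 2.** *For all $n\ge2$, $W\ge4$, $\gamma\in(0,1)$, and $\varepsilon\le c_1W$,*
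$$\frac{n\min\{n,H\}W^2H^3}{\varepsilon^2}\lesssim m^*(c_2nW)\lesssim\frac{n\min\{n,H\}W^2H^3}{\varepsilon^2}\log\frac{2nH}\delta .$$

The upper bound is the better of Equations 8 and 11, which concern the same learner. For the lower bound take $c_2=1+c_0+c_0^2$. Apply Theorem 3 if $H\ge c_0n$, and Theorem 2 otherwise.

## 4 Conclusions

We have shown that the difficulty of learning in the utilization state model depends on the distance from the target. Near the target, $\tilde O(n\min\{n,H\}W^2H^3/\varepsilon^2)$ observations suffice for values and policies. For values, no exploration strategy can improve on this by more than a logarithm. Accuracy at every state requires the fourth power of the horizon.

Two gaps remain. Our bounds do not match in the intermediate range $nW\ll R\ll H$. Also, our lower bound for policies covers only the range of Theorem 2, so for very long horizons a good schedule may be cheaper to learn than its value. We have treated sample complexity only, and have assumed that the estimated MDP is solved exactly.

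## Appendix A: Proof of Lemma 1

Fix the initial state $\mathbf x_0$ and put $\rho=C(\mathbf x_0)+nW$. In this appendix $\mathcal E$ refers to $\pi$ run in $P'$. At a state $\mathbf x$, the operators $P$ and $P'$ use the task $\pi(\mathbf x)$, and $\operatorname{Var}\phi=P'\phi^2-(P'\phi)^2$.

For $\mathbf v\in\mathbb R^n$, let $g_{\mathbf v}=g(\cdot+\mathbf v)$ and $C_{\mathbf v}=C(\cdot+\mathbf v)$. Define
$$\xi(\mathbf v)=\mathcal E\big|(P'-P)g_{\mathbf v}\big|,\qquad \xi^*=\sup_{\mathbf v}\big(\xi(\mathbf v)-|\mathbf v|\big),\qquad b(\mathbf v)=|\mathbf v|+\xi^*.$$
Then $0\le\xi(\mathbf 0)\le\xi^*\le2WH$ and $\xi(\mathbf v)\le b(\mathbf v)$. By Equation 5, the left side of Equation 10 is at most $H\xi^*$.

We bound $\xi^*$ in terms of itself, using three lemmas. The first shows that translates of $g$ have small total Bellman residual along the trajectory of $\pi$. The other two turn this into variance bounds.

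**Lemma 3.** *Let $r_{\mathbf v}=\alpha C_{\mathbf v}+\gamma P'g_{\mathbf v}-g_{\mathbf v}$. Then $\mathcal E|r_{\mathbf v}|\le6b(\mathbf v)$. Moreover, $\alpha\mathcal E[C]\le2\rho+\xi^*$.*

*Proof.* By Equation 4, $\mathcal E[r_{\mathbf v}]=\alpha\mathcal E[C_{\mathbf v}]-g_{\mathbf v}(\mathbf x_0)$. Since $\pi$ is greedy, $r_{\mathbf 0}=\gamma(P'-P)g$, and so $\mathcal E[r_{\mathbf 0}]\le\xi^*$. With Equation 3 this gives the second claim. It also gives $\mathcal E[r_{\mathbf v}]\le\xi^*+4|\mathbf v|$, because $C$ and $g$ are 2-Lipschitz.

Equation 2 at $\mathbf x+\mathbf v$ shows that $\alpha C_{\mathbf v}+\gamma Pg_{\mathbf v}-g_{\mathbf v}\ge0$. The negative part of $r_{\mathbf v}$ is therefore at most $|(P'-P)g_{\mathbf v}|$. Hence $\mathcal E|r_{\mathbf v}|\le\xi^*+4|\mathbf v|+2\xi(\mathbf v)\le6b(\mathbf v)$. □

We will use the residual through the identity
$$P'g_{\mathbf w}-g_{\mathbf w}=r_{\mathbf w}+\alpha(P'g_{\mathbf w}-C_{\mathbf w}).\tag{12}$$
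Now fix $\mathbf v$ and write $b=b(\mathbf v)$. At each state $\mathbf x$, set $i=\pi(\mathbf x)$ and $f(t)=g(\mathbf x+\mathbf v+t\Delta_i)$. Inside $\mathcal E$, both $i$ and $f$ vary with the state.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be random variables with fixed laws and $\mathbf EY_l^2\le\sigma^2$. Put $\bar f(t)=\mathbf Ef(t+Y_i)$. Then*
$$\mathcal E\big[\mathrm{sd}_i(f-\bar f)^2\big]\lesssim n\sigma(\sigma+b).$$

*Proof.* Let $D=g_{\mathbf w}-g_{\mathbf v}$ and $y=|\mathbf w-\mathbf v|$, so that $|D|\le2y$. Equation 12 gives $|P'D-D|\le|r_{\mathbf w}|+|r_{\mathbf v}|+4\alpha y$. By Lemma 3, $\mathcal E|P'D-D|\le12b+10y$.

Bounding the variance by the second moment about $D(\mathbf x)$ gives
$$\operatorname{Var}D\le(P'D^2-D^2)-2D\,(P'D-D).$$
By Equation 4, $\mathcal E[P'D^2-D^2]\le\alpha\mathcal E[P'D^2]\le4y^2$. Thus $\mathcal E[\operatorname{Var}D]\lesssim y(y+b)$.

Finally, convexity of the variance gives, at every state,
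$$\mathrm{sd}_i(f-\bar f)^2\le\sum_{l=1}^n\mathbf E_{Y_l}\operatorname{Var}\big(g_{\mathbf v+Y_l\Delta_l}-g_{\mathbf v}\big).$$
Apply the preceding bound to each term. □

**Lemma 5.** $\mathcal E[\mathrm{sd}_i(f)^2]\lesssim W(\rho+nb)$.

*Proof.* Let $t\sim P'(\cdot|i)$ have mean $\mu_i$. Let $U_i$ have density $\mathbf P\{t>s\}/\mu_i$ on $[0,W]$, the stationary excess distribution of renewal theory. For $h(s)=\mathbf Ef(s+U_i)$, Fubini's theorem gives
$$h'(s)=\big(\mathbf E_tf(s+t)-f(s)\big)/\mu_i .$$
With $\mathbf w=\mathbf v+U_i\Delta_i$, it follows that
$$\mathbf E_t|h(t)-h(0)|\le\int_0^W\mathbf P\{t>s\}\,|h'(s)|\,ds=\mathbf E_{U_i}\big|P'g_{\mathbf w}-g_{\mathbf w}\big|(\mathbf x).$$

Equation 3 gives $|P'g_{\mathbf w}-C_{\mathbf w}|\le C+2|\mathbf v|+2(n+2)W$. Since $|h(t)-h(0)|\le2W$, Equation 12 now yields
$$\mathrm{sd}_i(h)^2\le2W\Big(\sum_{l=1}^n\mathbf E_{U_l}|r_{\mathbf v+U_l\Delta_l}|+\alpha\big(C+2|\mathbf v|+2(n+2)W\big)\Big).$$
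By Lemma 3, $\mathcal E[\mathrm{sd}_i(h)^2]\lesssim W(\rho+nb)$. Lemma 4 with $Y_l=U_l$ and $\sigma=W$ gives the same bound for $f-h$. □

*Proof of Lemma 1.* Apply Equation 9 to $f$ at each state, and use $\mathcal E[X]\le\sqrt{H\mathcal E[X^2]}$. Lemma 5, together with Lemma 4 for $Y_l=\sigma_jZ$, gives
$$\xi(\mathbf v)\lesssim\sqrt{\lambda H}\Big(\sqrt{W(\rho+nb)}+\sum_{j=0}^J\sqrt{2^jn\sigma_j(\sigma_j+b)}+W\Big)+J\lambda WH.$$
Because $2^j\sigma_j=W$, the sum is $O(\sqrt n\,W+J\sqrt{nWb})$. Hence, for absolute constants $c$ and $c'$,
$$\xi(\mathbf v)\le c\sqrt{\lambda HW\rho}+cJ\sqrt{\lambda HnWb}+cJ\lambda WH\le c\sqrt{\lambda HW\rho}+c'J^2\lambda HnW+\frac{|\mathbf v|+\xi^*}2 .$$
Subtract $|\mathbf v|$ and take the supremum over $\mathbf v$. Since $\xi^*$ is finite, we obtain $\xi^*\lesssim\sqrt{\lambda HW\rho}+J^2\lambda HnW$. Multiplying by $H$ gives Equation 10. □

## Appendix B: Proof of Lemma 2

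We first treat polynomials by a standard covering argument. We then approximate each scale of a Lipschitz function by a polynomial. Write $pq$ for the mean of $q$ under a distribution $p$ on $\{1,\dots,W\}$, and $\|q\|_\infty$ for the maximum of $|q|$ on that set. Let $\hat p$ be the empirical distribution of $N$ draws from $p$.

**Lemma 6.** *Let $\theta=(5d+\log(4/\delta'))/N$. With probability at least $1-\delta'$, every polynomial $q$ of degree at most $d$ satisfies*
$$|(\hat p-p)q|\le5\sqrt\theta\,\min\{\mathrm{sd}_p(q),\mathrm{sd}_{\hat p}(q)\}+32\theta\|q\|_\infty .$$

*Proof.* The claim is trivial unless $\theta\le1/16$. Center $q$ so that $pq=0$, which at most doubles $\|q\|_\infty$. The centered polynomials, restricted to $\{1,\dots,W\}$, form a space of dimension at most $d$. Give it the norm
$$\max\big\{\|q\|_\infty,\ \sqrt{pq^2/(50\theta)}\big\}.$$
The unit ball has a $1/4$-net with at most $9^d$ elements.

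Bernstein's inequality states that a function bounded by 1 with variance at most $v$ has estimation error at most $\sqrt{2v\theta}+4\theta/3$, except with probability $2e^{-N\theta}$. Apply it with $v=50\theta$ to the net elements and their pairwise products. With probability at least $1-\delta'$, all these errors are at most $34\theta/3$. Passing from the net to the ball costs a factor $4/3$ for a linear form and a factor $2$ for a bilinear form. So on the ball, $|\hat pq|\le16\theta$ and $|(\hat p-p)q^2|\le23\theta$.

By homogeneity, take $q$ of norm one. If $\|q\|_\infty=1$, the second term of the claim covers $16\theta$. Otherwise $pq^2=50\theta$, and the empirical variance is at least $27\theta-256\theta^2\ge11\theta$. Then the first term covers $16\theta$. □

*Proof of Lemma 2.* Put $\lambda_0=\log(2nH/\delta)/N$. For every task and every $j\ge0$, apply Lemma 6 with
$$d_j=3\cdot2^j+J,\qquad\delta'=2^{-j}\delta/(4n),$$
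so that $\theta\lesssim2^j\lambda_0$. With probability at least $1-\delta$, all these events hold and $\beta\lesssim\sqrt{\lambda_0}$. Fix a task, and let $\mathrm{sd}$ refer to either its true or its empirical distribution.

Let $f$ be 2-Lipschitz. Set $\phi_0=f_0-f_0(0)$ and $\phi_j=f_j-f_{j-1}$ for $j\ge1$. Since $|f-f_j|\le7\sigma_j$, we have $f=f_0(0)+\sum_j\phi_j$, and $|\phi_j|\le21\sigma_j$ on $[0,W]$.

The density $\varphi$ is an entire function of exponential type 1. For such functions, differentiation does not increase the $L_1$ norm on the real line (Boas, 1954, Chapter 11). Consequently $|\phi_j^{(d+1)}|\le4\sigma_j^{-d}$ for every $d$. Let $q_j$ be the Taylor polynomial of $\phi_j$ of degree $d_j$ about $W/2$. On $[0,W]$,
$$|(\phi_j-q_j)'|\le\frac{4\,(2^{j-1})^{d_j}}{d_j!}\le4\cdot2^{-d_j}\le\frac{4^{-j}}H .$$
The remainder is thus bounded by $4^{-j}W/H$, and its estimation error is at most $\beta\,4^{-j}W/H$. Applying Lemma 6 to $q_j$ gives
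$$|(\hat p-p)\phi_j|\lesssim\sqrt{2^j\lambda_0}\,\big(\mathrm{sd}(\phi_j)+4^{-j}W/H\big)+2^j\lambda_0\sigma_j.\tag{13}$$

For $j\le J$, sum Equation 13 using
$$\mathrm{sd}(\phi_0)\le\mathrm{sd}(f)+\mathrm{sd}(f-f_0),\qquad \mathrm{sd}(\phi_j)\le\mathrm{sd}(f-f_j)+\mathrm{sd}(f-f_{j-1}).$$
For $j>J$, the error is $O(\sigma_j\sqrt{2^j\lambda_0})$. This follows from Equation 13 if $2^j\lambda_0\le1$, and from $|\phi_j|\le21\sigma_j$ otherwise. These terms sum to $O(W\sqrt{\lambda_0/H})$. Equation 9 follows with $\lambda=c\lambda_0$. □

## Appendix C: Proofs of Theorems 2 and 3

An estimate of $Q$ yields an equally accurate estimate of $V$, so we prove lower bounds for $V$. We use the chain rule for Kullback–Leibler divergence, and the bound $(a-a')^2/(a'(1-a'))$ on the divergence of Bernoulli($a$) from Bernoulli($a'$). We also use three standard facts (Tsybakov, 2009, Chapter 2):

- Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
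- Distinguishing two hypotheses with error $\delta$ requires $\mathrm{KL}\ge\log(1/(4\delta))$.
- Identifying one of $M$ hypotheses with error $\delta$ requires some pairwise divergence of at least $(1-\delta)\log M-\log2$.

Optimal actions are identified by an interchange argument.

**Lemma 7.** *Follow an optimal policy from $\mathbf x$, and let $\nu\le\infty$ be the first epoch at which it runs $T_j$. Then*
$$V(\mathbf x)-Q(\mathbf x,j)\le\mathbf E\sum_{k<\nu}\gamma^k(P_jC-P_{i_k}C)(\mathbf x_k).$$

*Proof.* Let $G=P_jg-\min_lP_lg=\alpha(V-Q(\cdot,j))$. Equation 2 gives
$$P_jg\le\alpha P_jC+\gamma P_jP_ig,\qquad P_ig=\alpha P_iC+\gamma P_i(P_jg-G).$$
The operators $P_i$ and $P_j$ commute. Hence $G\le\alpha(P_jC-P_iC)+\gamma P_iG$ wherever $i$ is optimal. Iterate, noting that $G$ is bounded and vanishes at $\mathbf x_\nu$. □

### C.1 Proof of Theorem 2

*The instances.* We may assume that $R$ is finite. Take equal targets, $\kappa=10^{-3}$, and $r=\lfloor R/4\rfloor$. Choose $c_0$ so that $W+H\le\kappa r/2$. Put
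$$p=\min\Big\{\frac14,\frac{\kappa r}{4WH}\Big\}\ge\frac1{4H},\qquad\eta'=\frac{10\varepsilon}{H^2},\qquad\eta=\frac{\eta'}{W-1}\le\frac{20c_1}H .$$
For small $c_1$ we have $\eta\le p$.

All durations are 1 or $W$. Duration $W$ has probability $p+\eta$ for a *heavy* task and $p$ for a *light* one. Form $d=\lfloor n/2\rfloor$ disjoint pairs, each with one heavy and one light task, and let any remaining task be light. We show that a successful learner identifies every pair's orientation.

A star denotes the reference model in which all tasks are heavy. Let $K$ be independent of the trajectory, with $\mathbf P\{K=k\}=\alpha\gamma^k$. Then $\alpha\mathcal E[\phi]=\mathbf E\phi(\mathbf x_K,i_K)$. In all these models and under any policy,
$$\mathbf E|\mathbf x_K-\mathbf x_0|\le H(1+2pW)\le\kappa r.\tag{14}$$

*The test states.* Let $A$ be a single task or, if $n\ge3$, one of the pairs. Let $\mathbf x^A$ equal 0 on $A$ and $r$ elsewhere. Its cost is at most $4r\le R$. The cost is affine on $\{\mathbf x^A+\mathbf y:\mathbf y\ge0,\ |\mathbf y|\le r/3\}$. Its slope there along $\Delta_l$ is $a_l=-2(1-|A|/n)\le-2/3$ for $l\in A$, and $a_l=2|A|/n$ otherwise.

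Call the part with $|\mathbf y|\le r/12$ the *core*. For $\mathbf x$ in the core and $0\le t'\le t\le W$,
$$|g_*(\mathbf x+t\Delta_l)-g_*(\mathbf x+t'\Delta_l)-a_l(t-t')|\le24\kappa(t-t').\tag{15}$$
To see this, run the optimal policy of either starting state, and copy its actions and durations from the other. By Equation 14, both copies are in the affine region at epoch $K$ except with probability $6\kappa$. On the exceptional event, the cost difference deviates from $a_l(t-t')$ by at most $4(t-t')$.

In the core, each $j\in A$ has $z_j\le-W$, and this persists until $T_j$ runs. At such states Equation 1 gives $C(\mathbf x+t\Delta_j)\le C(\mathbf x+t\Delta_l)$ for all $l$ and all $t\le W$. By Lemma 7, every $j\in A$ is optimal in the core for the reference model.

*Value gaps.* For an instance $P$, let $D(\mathbf x,l)=P_lg_*(\mathbf x)-\min_iP^*_ig_*(\mathbf x)$. In the core, Equation 15 gives:

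- $D=0$ if $l\in A$ is heavy.
- $D\ge(2/3-24\kappa)\eta'\ge\eta'/2$ if $l\in A$ is light.
- $D\ge(2/3-48\kappa)\mu\ge\eta'/2$ if $l\notin A$, where $\mu\ge\eta'$ is the heavy mean.

At every state $D\ge-2\eta'$, and $D\le2\eta'$ for an action that is optimal in the reference model. Starting from $\mathbf x^A$, the state $\mathbf x_K$ is outside the core with probability at most $12\kappa$.

Let $q$ be the probability, under a policy $\pi$, that $i_K$ is not a heavy member of $A$. Equation 5 gives
$$V_*(\mathbf x^A)-V^\pi(\mathbf x^A)\ge H^2\eta'(q/2-30\kappa)=(5q-0.3)\varepsilon .$$
If $A$ has a heavy member, run it in the core and follow the reference policy elsewhere. This shows that $V_*(\mathbf x^A)-V(\mathbf x^A)\le0.24\varepsilon$.

For a single task, the gap $V_*-V$ at $\mathbf x^A$ is therefore at least $4.7\varepsilon$ if the task is light, and at most $0.24\varepsilon$ if it is heavy. Accurate values thus reveal all orientations.

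For a pair, an $\varepsilon$-optimal policy has $q\le0.31$. Running that policy in the reference model changes the law of its trajectory up to $K$ by at most $\sqrt{H\eta^2/p}\le40c_1\le0.1$ in total variation. So in the known reference model, $i_K$ is the truly heavy member with probability above $1/2$. An accurate policy also reveals all orientations.

*Counting observations.* Draw the orientations uniformly. Let $\Lambda_a$ be the log-likelihood ratio of the true orientation of pair $a$ against its reverse. Then $\sum_a\mathbf E\Lambda_a\le2m\eta^2/p$. Also $\mathbf Ee^{-\Lambda_a}=1$, so $\mathbf E|\Lambda_a|\le\mathbf E\Lambda_a+2$. With probability at least $1/2$, the average of the $|\Lambda_a|$ is therefore at most $L=4m\eta^2/(pd)+4$.

Even under adaptive sampling, the posterior is a product over pairs. Its largest atom is $\prod_a(1+e^{-|\Lambda_a|})^{-1}$. On the event above, Jensen's inequality bounds this by $(1+de^{-L})^{-1}$. Failure probability at most $\delta$ thus forces $de^{-L}\le4\delta$. Since $\delta\le10^{-3}$, we get $m\gtrsim(np/\eta^2)\log(n/\delta)$, which is the stated bound. □

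### C.2 Proof of Theorem 3

Multiplying states and durations by $w$ multiplies values by $w$. Both constructions are described in units of $w$ quanta. In each, a rare short job changes a parity that has a lasting effect on cost.

**The initial state.** Let $w=\lfloor W/4\rfloor$. Tasks $T_1$ and $T_2$ have targets $1/2$ and durations 4 and 2. Each of their jobs is shortened by 1 with probability $p$. Any other tasks have duration 4 and target 0. The cost is $|x_1-x_2|$ until one of those other tasks runs, and at least 8 afterward.

For $p=0$, repeating $T_2,T_1,T_2$ incurs costs $2,2,0$. So $-V(\mathbf 0)\le4H/3+O(1)$.

For $p=1/H$, mark each epoch independently with probability $p$, and shorten jobs of $T_1$ and $T_2$ at marked epochs. Suppose the two epochs that follow $\mathbf x_k$ are unmarked. Unless another task has run, $x_1-x_2$ then takes three distinct values of equal parity at $\mathbf x_k,\mathbf x_{k+1},\mathbf x_{k+2}$. In either case the three costs sum to at least 4, and to at least 5 if the number of earlier marks is odd. Hence
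$$-3V(\mathbf 0)\ge(1-p)^2\sum_{k\ge1}\gamma^{k+1}\Big(\frac92-\frac{(1-2p)^k}2\Big)=\frac{13H}3-O(1).$$
For large $H$, the two values differ by more than $wH/10$ in the original units. This remains true if the zero targets are made small and positive, since changing $\mathbf u$ to $\mathbf u'$ changes the cost by at most $\tau(\mathbf x)|\mathbf u-\mathbf u'|$.

Let $M=\lfloor wH/(30\varepsilon)\rfloor$ and $p_l=l^2/(M^2H)$ for $0\le l\le M$. Some consecutive $p_l,p_{l+1}$ give values more than $2\varepsilon$ apart. Their divergence per observation is at most $8/(M^2H)$. Thus $m\gtrsim W^2H^3\varepsilon^{-2}\log(1/\delta)$. This also proves the first claim of the theorem for bounded $n$.

**Many tasks.** Let $w=\lfloor W/2\rfloor$, and let $\kappa$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ below do not depend on $\kappa$. We may assume that $n$ and $H/n$ exceed constants that depend on $\kappa$. Put
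$$p=\kappa n/H,\qquad\eta=50\varepsilon/(\kappa wH^2).$$
For small $c_1$ we have $\eta\le\min\{p,1/(4n^2)\}$.

Targets are equal and durations are 1 or 2. In the instance indexed by a set $S$ of tasks, the short duration has probability $p+\eta$ on $S$ and $p$ elsewhere. A star now denotes $S=\emptyset$.

Call an integer state *level* if its coordinates differ by at most 2. A *lowest-first* policy always runs a task with the smallest coordinate, and so preserves level states. Under such a policy, each task runs between $\ell/(2n)-2$ and $2\ell/n+4$ times in $\ell$ epochs. Its discounted number of runs therefore lies in $[H/(4n),3H/n]$, and its expected discounted number of short jobs is at most $6\kappa$. Restarting after a short job gives, for all $i$ and $l$,
$$\mathcal E\big[\mathbf I\{i_k=i,\ T_l\text{ had a short job before epoch }k\}\big]\le18\kappa H/n.\tag{16}$$

*Step 1: from a level state, any lowest-first policy is within $4\eta nH$ of optimal, and it is optimal in the reference model.*

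Let $x_j$ be smallest, and consider the trajectory in Lemma 7. If epoch $k<\nu$ runs $T_i$ for time $t$, put $b_k=C(\mathbf x_k+t\Delta_i)-C(\mathbf x_k+t\Delta_j)$. The summand $(P_jC-P_iC)(\mathbf x_k)$ is at most $2\eta$ minus the conditional mean of $b_k$.

Let $\bar x$ be the mean coordinate after the job, and let $\phi(s)=|s+t|-|s|$. Then $b_k=\phi(x_i-\bar x)-\phi(x_j-\bar x)$. The function $\phi$ is nondecreasing, and strictly increasing on $[-t,0]$. So $b_k$ is a nonnegative multiple of $1/n$, and it vanishes only if $x_i=x_j$ or $x_i+t\le\bar x$.

In those two cases $\max\{x_j+2,\max_lx_l\}$ does not increase. This quantity starts at $x_j+2$, rises by at most 2 per epoch, and is at least $x_j+\ell/n$ after $\ell$ epochs. Hence, for $\ell\le\nu$,
$$\sum_{k<\ell}(2\eta-b_k)\le2\eta\ell-\frac{(\ell-2n)^+}{2n^2}\le4\eta n .$$
A discounted sum is an average of partial sums, so Lemma 7 gives $V(\mathbf x)-Q(\mathbf x,j)\le4\eta n$. Summing along the lowest-first trajectory proves the first claim. The same argument with $\eta=0$ proves the second.

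*Step 2: let $a(\mathbf y)$ be the fraction of odd coordinates of $\mathbf y$. If $\mathbf y$ and $\mathbf y+\Delta_j$ are level, then*
$$g_*(\mathbf y+\Delta_j)-g_*(\mathbf y)=-\tfrac12(-1)^{y_j}+O(\kappa+a(\mathbf y)).\tag{17}$$

Starting from $\mathbf y$, always run a task with the smallest coordinate in $\mathbf x_k+\Delta_j/2$. This is lowest-first for both $\mathbf x_k$ and $\mathbf x_k+\Delta_j$. The left side of Equation 17 therefore equals $\alpha\mathcal E[C(\mathbf x_k+\Delta_j)-C(\mathbf x_k)]$.

Set aside the epochs at which $T_j$ has already had a short job, or at which the task being run has an odd coordinate. By Equation 16, their total weight under $\alpha\mathcal E$ is $O(\kappa+a(\mathbf y))$. The same bound holds for $\alpha\mathcal E[a(\mathbf x_k)]$.

At any other epoch the smallest coordinate is even. After subtracting it, the coordinates lie in $\{0,1,2\}$ and have mean $2\theta_k$, where $\theta_k$ is the fractional part of $\tau(\mathbf x_k)/(2n)$. Since $\mathbf x_k+\Delta_j$ is level, coordinate $j$ equals the parity $\iota\in\{0,1\}$ of $y_j$. The fractions of coordinates at 2 and at 0 are $\theta_k$ and $1-\theta_k$, up to $a(\mathbf x_k)$. Thus the cost difference is $\psi(\theta_k)+O(a(\mathbf x_k)+1/n)$, where
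$$\psi(\theta)=|\iota+1-2\theta|-|\iota-2\theta|+1-2\theta,\qquad\int_0^1\psi=-\tfrac12(-1)^\iota .$$

In a block of $n$ epochs containing $v$ short jobs, the $\theta_k$ lie within $v/(2n)$ of $n$ equally spaced points on the circle. The function $\psi$ is Lipschitz on the circle apart from at most one jump. Its block average is therefore $\int\psi+O((1+v)/n)$. We have $\mathbf Ev\le2pn$, and discount weights within a block agree up to a factor $1+O(n/H)$. This proves Equation 17.

*Step 3: separating the instances.*

Let $s=\lceil\kappa n\rceil$. By Hoeffding's inequality for sampling without replacement, a random $s$-set meets a fixed one in more than $3\kappa s$ points with probability at most $e^{-2\kappa^2s}$. Greedy selection therefore gives at least $e^{2\kappa^3n}$ sets of size $s$ whose pairwise intersections have size at most $3\kappa s$.

Let $S$ and $S'$ belong to this family. Start at the indicator vector $\mathbf 1_S$, whose cost in the original units is at most $nW$. By Equation 5 and Step 1, a lowest-first policy $\pi$ in instance $S'$ satisfies
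$$V_*(\mathbf 1_S)-V^\pi_{S'}(\mathbf 1_S)=H\eta\,\mathcal E\Big[\mathbf I\{i_k\in S'\}\big(g_*(\mathbf x_k+\Delta_{i_k})-g_*(\mathbf x_k+2\Delta_{i_k})\big)\Big].$$
By Equation 17, the inner difference is $1/2$ when the task being run has an odd coordinate and $-1/2$ otherwise, up to $O(\kappa+a(\mathbf x_k))$. By Equation 16, the right side then equals
$$H\eta\sum_{i\in S'}\big(\pm\tfrac12N_i+O(\kappa H/n)\big).$$
Here $N_i\in[H/(4n),3H/n]$ is the expected discounted number of runs of $T_i$, and the sign is positive exactly when $i\in S$.

For $S'=S$ this is at least $(1/8-O(\kappa))\eta H^2s/n$. For $S'\ne S$ it is at most $O(\kappa)\eta H^2s/n$. Step 1 now gives, for $S'\ne S$,
$$V_{S'}(\mathbf 1_S)-V_S(\mathbf 1_S)\ge\kappa\eta H^2/10-4\eta nH\ge\kappa\eta H^2/20 .$$
In the original units this gap is $2.5\varepsilon$, so an accurate learner identifies $S$. Any two instances have divergence at most $2m\eta^2/p$. Hence $m\gtrsim np/\eta^2\gtrsim n^2W^2H^3/\varepsilon^2$. □
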